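# Exact oracle complexity of defeasible reasoning in finitely-valued weighted knowledge bases with nested typicality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a typicality inclusion is $\varphi$-coherently entailed by a role-free weighted knowledge base over $n+1$ truth degrees is known to be $\mathrm{P}^{\mathrm{NP}[\log]}$-complete. That result takes $n$ as part of the input and evaluates a single typicality concept. This paper determines the complexity for every fixed $n$, and for typicality concepts nested in the knowledge base and in a query over its concept names. Under the Gödel connectives, including implication, and involutive negation, each nesting pattern $F$ has an explicit number $\mu_n(F)$ such that entailment is complete for the level $\mathrm{coBH}_{2\mu_n(F)}$ of the Boolean hierarchy. The original problem has $\mu_n(F)=n$, so its $2n$ parallel NP queries are optimal unless the polynomial hierarchy collapses. When the pattern is not fixed, the $\mathrm{P}^{\mathrm{NP}[\log]}$ upper bound extends to bounded nesting depth and, for fixed $n$, to arbitrary nesting through conjunctions and disjunctions. Unrestricted nesting is $\mathrm{P}^{\mathrm{NP}}$-complete already with three truth degrees. The lower bounds need only a network with one hidden layer, any surjective activation function, and at most one assertion.

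## 1 Introduction

Ontologies often have to record properties that admit exceptions, such as the ability of birds to fly. Description logics (DLs) with typicality do so through concepts $\mathbf T(C)$, which denote the most typical members of $C$ (Giordano et al. 2009). In a *weighted* knowledge base (KB), each inclusion $\mathbf T(C)\sqsubseteq D$ carries a number saying how much $D$ counts for or against membership in $C$. The $\varphi$-coherent semantics obtains the degree of membership in $C$ by applying a function $\varphi$ to the resulting weighted sum. A multilayer perceptron is thereby a weighted KB, and an entailed typicality inclusion is a property of the inputs that maximize one of its outputs (Giordano and Theseider Dupré 2021, 2022).

For the role-free logic $\mathcal{LC}_n\mathbf T$ with $n+1$ truth degrees, Giordano and Theseider Dupré (2022) placed entailment in $\Pi^p_2$. Alviano, Giordano and Theseider Dupré (2023, 2024) then proved it $\mathrm{P}^{\mathrm{NP}[\log]}$-complete, with an algorithm asking $2n$ parallel NP queries. Their theorem concerns what we call the *basic problem*: the query is $\mathbf T(C)\sqsubseteq D\;\theta\alpha$, and no other typicality concept has to be evaluated. Their 2023 reduction lets $n$ grow with the input and builds a cyclic KB of unbounded depth. The theorem therefore does not give the complexity over a fixed truth space, which is the setting of their experiments. Nor does it cover typicality in strict axioms, or nested concepts such as $\mathbf T(\mathit{Large}\sqcap\mathbf T(\mathit{Bird}))$.

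This paper treats these cases together, for queries over the concept names of the KB. The occurrences of $\mathbf T$ in an instance form a forest $F$, with which we associate a number $\mu_n(F)$ (Section 2). Entailment reduces to the parity of an NP maximization problem with values at most $2\mu_n(F)$ (Section 3). Conversely, for every $n$ and $F$, every such parity problem reduces to entailment from a network with one hidden layer and at most one assertion (Section 4). This converse uses Gödel implication in the query, unless all nesting is through $\sqcap$ and $\sqcup$.

The two reductions have the following consequences (Section 5), none of which needs implication.

- For fixed $n$, the basic problem is $\mathrm{coBH}_{2n}$-complete, and $\mathrm{coBH}_{2n-1}$-complete for queries with $\ge$ or $>$.
- The $\mathrm{P}^{\mathrm{NP}[\log]}$ upper bound holds with typicality anywhere in the instance, up to any constant nesting depth. For fixed $n$ it also holds up to logarithmic depth, and at any depth if nesting is through $\sqcap$ and $\sqcup$.
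- The last statement needs both of its hypotheses. Entailment is $\mathrm{P}^{\mathrm{NP}}$-complete if $n$ is part of the input (in unary), and also if $n=2$ and nesting through $\neg$ is allowed.

## 2 Weighted finitely-valued $\mathcal{LC}_n$ with nested typicality

For $n\ge1$, the truth space is $\mathcal C_n=\{0,\frac1n,\dots,1\}$. Let $a\rhd b$ be $1$ if $a\le b$, and $b$ otherwise. *Concepts* are built from concept names, $\top$ and $\bot$ by means of $\sqcap,\sqcup,\neg,\to$ and $\mathbf T$, with no restriction on nesting. We include $\to$ as Alviano et al. (2022) do, and point out where it is used.

An interpretation $I$ has a non-empty domain $\Delta^I$. It maps individual names to elements, and concept names to functions $\Delta^I\to\mathcal C_n$. The constants $\top,\bot$ have values $1,0$. The connectives $\sqcap,\sqcup,\neg,\to$ are evaluated pointwise by $\min$, $\max$, $a\mapsto 1-a$ and $\rhd$. Finally,

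$$
\mathbf T(C)^I(e)=\begin{cases}C^I(e)&\text{if } C^I(e)=\max_{e'\in\Delta^I}C^I(e'),\\ 0&\text{otherwise.}\end{cases}
$$

An *axiom* is an inclusion $C\sqsubseteq D\;\theta\alpha$ or an assertion $C(o)\;\theta\alpha$, where $\theta\in\{\ge,>,\le,<\}$ and $\alpha\in[0,1]$. The inclusion holds in $I$ if its degree $\min_e\,(C^I(e)\rhd D^I(e))$ is in relation $\theta$ with $\alpha$. The assertion holds if $C^I(o^I)\;\theta\alpha$.

A *weighted KB* $K=\langle\mathcal T,\mathcal D,\mathcal A\rangle$ consists of finite sets of inclusions, of weighted typicality inclusions $(\mathbf T(C)\sqsubseteq D,w)$, and of assertions. A concept $C$ heading a weighted inclusion is *distinguished*, and

$$
\mathit{weight}_C(e)=\sum_{(\mathbf T(C)\sqsubseteq D,\,w)\in\mathcal D}w\cdot D^I(e).
$$

The *valuation* of an element $e$ maps each concept name $A$ of $K$ to $A^I(e)$.

**Definition 1 ($\varphi$-coherent entailment; Alviano et al. 2023).** Let $\varphi:\mathbb R\to\mathcal C_n$ be non-decreasing. A *$\varphi$-coherent model* of $K$ satisfies $\mathcal T$, $\mathcal A$ and the equations $C^I(e)=\varphi(\mathit{weight}_C(e))$, for all distinguished $C$ and all elements $e$. Let $V$ be the set of valuations of elements of $\varphi$-coherent models of $K$. A $\varphi$-coherent model is *canonical* if the set of valuations of its elements is $V$. An axiom $E$, the *query*, is *entailed* by $K$ if it holds in all canonical $\varphi$-coherent models.

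An *instance* consists of $n$, $\varphi$, $K$ and $E$, and its size is denoted by $N$. The number $n$ is written in unary, and weights and thresholds are rationals written in binary. The function $\varphi$ is given by the intervals on which it is constant, whose endpoints are rational or infinite. Since canonicity only constrains the concept names of $K$, every concept name of $E$ is required to occur in $K$.

The leading $\mathbf T$ of a weighted inclusion is never evaluated. All other occurrences of $\mathbf T$ in $K$ and $E$ are called *nodes*, and $C_u$ denotes the argument of node $u$. A KB without nodes is *simple*. In the basic problem, $K$ is simple, $\to$ is not used, and the only node is the leading $\mathbf T$ of the query.

**Definition 2 (Shape).** The *shape* of an instance is the forest on its nodes in which the parent of a node is the closest node enclosing it. The edge from $u$ to a child $c$ is *plain* if every connective between $u$ and $c$ in the syntax tree is $\sqcap$ or $\sqcup$. Otherwise it is *marked*. A shape is plain if all its edges are. Its *depth* is the largest number of nodes on a path from a root to a leaf.

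**Definition 3 (Labels).** Let $F$ be a shape, and let $u_1,\dots,u_h=u$ be the path from a root to a node $u$. A *label at $u$* is a tuple $(u;a_1,\dots,a_h)$, with entries $a_i\in\{1,\dots,n\}$, such that

- $a_i\le a_{i+1}$ whenever the edge $u_iu_{i+1}$ is plain, and
- $a_h<n$.

We let $\mu_n(F)$ be one plus the total number of labels.

For a plain shape, labels are non-decreasing sequences over $\{1,\dots,n-1\}$. Writing $h(u)$ for the number $h$ above, we get

$$
\mu_n(F)=1+\sum_{u\in F}\binom{h(u)+n-2}{h(u)}.\tag{1}
$$

A single node gives $\mu_n=n$, and a plain path of $d$ nodes gives $\binom{n+d-1}{d}$. A path of $d$ nodes with all edges marked gives $1+\sum_{h=1}^d(n-1)n^{h-1}=n^d$.

Labels can be counted in polynomial time. For $1\le a\le n$, let $W(u,a)=1$ if $u$ is a root. For a child $c$ of $u$, let $W(c,a)$ be $\sum_{b=1}^{a}W(u,b)$ if the edge is plain, and $\sum_{b=1}^{n}W(u,b)$ if it is marked. Then $W(u,a)$ counts the tuples at $u$ that end in $a$ and meet the first condition of Definition 3. Hence

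$$
\mu_n(F)=1+\sum_{u\in F}\ \sum_{a=1}^{n-1}W(u,a).\tag{2}
$$

Following Krentel (1988), we describe oracle computations by maximization. An *NP-maximum* is a function $f$ from strings to natural numbers of polynomial bit length such that $\{(z,j): f(z)\ge j\}$ is in NP, with $j$ in binary. The level $\mathrm{BH}_k$ of the Boolean hierarchy consists of the languages $(L_1\setminus L_2)\cup(L_3\setminus L_4)\cup\cdots$, where $L_1\supseteq\dots\supseteq L_k$ are in NP and $L_{k+1}=\emptyset$ (Cai et al. 1988). Taking $L_j=\{z:f(z)\ge j\}$ shows that $\mathrm{coBH}_k$ consists of the languages $\{z: f(z)\text{ is even}\}$ for NP-maxima $f\le k$.

The class $\mathrm{P}^{\mathrm{NP}[\log^k]}$ allows polynomial time and $O(\log^kN)$ adaptive NP queries. Logarithms are binary, and completeness refers to polynomial-time many-one reductions.

## 3 Computing $\varphi$-coherent entailment by a single maximization

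Fix an instance with shape $F$, and write $\mu=\mu_n(F)$. The algorithm guesses the maximum degree of each $C_u$ and scores the guess so that the correct one scores highest. We first show that the valuations of a canonical model can be recognized in NP, even if $K$ has nodes.

**Lemma 1.** *Given an instance and a valuation $x$, deciding $x\in V$ is in NP.*

*Proof.* Take a $\varphi$-coherent model with an element whose valuation is $x$. Keep that element, the elements named in $K$, an element maximizing $C_u$ for each node $u$ of $K$, and an element minimizing $C\rhd D$ for each inclusion of $\mathcal T$. By induction on concepts, every subconcept of $K$ that is evaluated retains its value on these elements. The restriction is therefore a $\varphi$-coherent model of polynomial size, which can be guessed and checked. ∎

A *profile* $m$ assigns a number $m_u\in\{1,\dots,n\}$ to each node $u$. For a concept occurrence $C$ and a valuation $x$, define $C[m](x)$ by evaluating names according to $x$ and connectives as usual. At a node $u$, put

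$$
\mathbf T(C_u)[m](x)=\begin{cases}C_u[m](x)&\text{if } C_u[m](x)\ge m_u/n,\\0&\text{otherwise.}\end{cases}
$$

The value $C_u[m](x)$ depends on $m$ only at the proper descendants of $u$. We can thus define the *true profile* $m^*$ from the leaves upwards:

$$
m^*_u=\max\big(\{1\}\cup\{\,n\cdot C_u[m^*](x): x\in V\}\big).
$$

In any interpretation whose set of valuations is $V$, the value of $C$ at an element with valuation $x$ is $C[m^*](x)$. This follows by induction on $C$. Note that if $C_u$ is $0$ everywhere, both evaluations give $0$ for $\mathbf T(C_u)$.

Call $m$ *supported* if every node $u$ with $m_u>1$ has some $x\in V$ with $C_u[m](x)\ge m_u/n$. The true profile is supported, and being supported is an NP property by Lemma 1.

A *pair* is a couple $(u,a)$ with $u$ a node and $1\le a<n$. It stands for the claim that $C_u$ exceeds $a/n$ somewhere. A profile is determined by its set of pairs $X(m)=\{(u,a):1\le a<m_u\}$. Write

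$$
(u,a)\ll(v,b)
$$

if $v$ is a proper descendant of $u$, and either $a<b$ or the path from $u$ to $v$ contains a marked edge. This is a strict partial order. The next lemma says that a claim depends only on the claims that are greater in this order.

**Lemma 2.** *Suppose $X(m)$ and $X(m')$ contain the same pairs $q$ with $(u,a)\ll q$. Then, for every valuation $x$, we have $C_u[m](x)>a/n$ if and only if $C_u[m'](x)>a/n$.*

*Proof.* We argue by induction from the leaves upwards. The concept $C_u$ is built by $\sqcap$ and $\sqcup$ from parts of two kinds. Whether a minimum or maximum exceeds $a/n$ is determined by which of its arguments do, so it suffices to consider each part.

A part of the first kind is a name, a constant, or a concept with main connective $\neg$ or $\to$. Every node $v$ inside it is reached from $u$ through a marked edge. So $(u,a)\ll(v,b)$ for all pairs $(v,b)$, whence $m_v=m'_v$. The part has the same value under both profiles.

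A part of the second kind is $\mathbf T(C_c)$, for a child $c$ of $u$. Under $m$ it exceeds $a/n$ exactly when $C_c[m](x)>b/n$, where $b=\max(a,m_c-1)$. The number $b$ is determined by the pairs $(c,a')\in X(m)$ with $a'>a$, so it is the same for $m'$. Since $a\le b<n$, every $q$ with $(c,b)\ll q$ also satisfies $(u,a)\ll q$. The induction hypothesis for $(c,b)$ concludes the proof. ∎

**Lemma 3.** *Every pair $q$ satisfies $W(q)>\sum_{p\ll q}W(p)$.*

*Proof.* Let $q=(u_h,b)$, and let $u_1,\dots,u_h$ be the path from the root. Put $\bar a_i=b$ if the path from $u_i$ to $u_h$ has no marked edge, and $\bar a_i=n$ otherwise. Then $\bar a_i=\bar a_{i+1}$ across each plain edge, so $\bar\lambda=(u_h;\bar a_1,\dots,\bar a_h)$ is a label counted by $W(q)$.

The pairs $p\ll q$ are exactly the $(u_i,a)$ with $i<h$ and $1\le a<\bar a_i$. A label $(u_i;a_1,\dots,a_i)$ counted by one of these $W(p)$ extends to the label

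$$
(u_h;a_1,\dots,a_i,\bar a_{i+1},\dots,\bar a_h),
$$

which is counted by $W(q)$. The last position at which this extension differs from $\bar\lambda$ is $i$. Hence the extension map is injective, and it misses $\bar\lambda$. ∎

Let $\Phi(m)=\sum_{p\in X(m)}W(p)$. By (2), $0\le\Phi(m)\le\mu-1$.

**Lemma 4.** *If $m\ne m^*$ is supported, then $\Phi(m)<\Phi(m^*)$.*

*Proof.* Let $P=X(m)\setminus X(m^*)$ and $Q=X(m^*)\setminus X(m)$. Let $(u,a)$ be $\ll$-maximal in $P\cup Q$, and suppose it lies in $P$. Then $m_u>a\ge1$, so some $x\in V$ has $C_u[m](x)>a/n$. By maximality, Lemma 2 applies and gives $C_u[m^*](x)>a/n$. Thus $(u,a)\in X(m^*)$, a contradiction.

All maximal elements of the non-empty set $P\cup Q$ therefore lie in $Q$. So $Q\neq\emptyset$, and each $p\in P$ has some $q\in Q$ with $p\ll q$. By Lemma 3,

$$
\sum_{p\in P}W(p)\le\sum_{q\in Q}\sum_{p\ll q}W(p)<\sum_{q\in Q}W(q).\qquad∎
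$$

It remains to take the query into account. Let $\bar E$ be $E$ with the complementary comparison operator, and let $S=\mathcal T\cup\mathcal A\cup\{\bar E\}$. Say that a valuation $x$ *meets* $C\sqsubseteq D\;\theta\alpha$ under $m$ if $(C[m](x)\rhd D[m](x))\;\theta\alpha$. Consider the following conditions, in which all concepts are evaluated under $m$.

- $\mathit{Fail}(m)$: some $x\in V$ violates a coherence equation, or does not meet some inclusion of $S$ that uses $\ge$ or $>$.
- $\mathit{Wit}(m)$: $V\ne\emptyset$, each inclusion of $S$ that uses $\le$ or $<$ is met by some $x\in V$, and for each individual name in $S$ some $x\in V$ satisfies all assertions of $S$ about that name.

Both conditions are in NP by Lemma 1. A canonical model violating $E$ exists if and only if $\mathit{Wit}(m^*)$ holds and $\mathit{Fail}(m^*)$ does not. Indeed, these conditions are necessary because a canonical model evaluates concepts according to $m^*$. They are sufficient because $V$ itself can then serve as the domain.

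Let $\varepsilon(m)$ be $2$ if $\mathit{Fail}(m)$ holds, $1$ if only $\mathit{Wit}(m)$ holds, and $0$ if neither does. Define

$$
f=\max\{\,2\Phi(m)+\varepsilon(m): m\text{ is supported}\,\}.
$$

The condition $\varepsilon(m)\ge1$ is the disjunction of $\mathit{Wit}(m)$ and $\mathit{Fail}(m)$, and $\varepsilon(m)\ge2$ is $\mathit{Fail}(m)$. Both are in NP, so $f$ is an NP-maximum of the instance. Moreover, $f\le2\mu$.

By Lemma 4, a supported $m\ne m^*$ scores at most $2(\Phi(m^*)-1)+2=2\Phi(m^*)$. Hence $f=2\Phi(m^*)+\varepsilon(m^*)$, which is odd exactly when $E$ is not entailed.

Finally, suppose that $K$ is simple and $E$ is an inclusion with $\ge$ or $>$. The requirements tested by $\mathit{Fail}(m)$ then all come from $K$ and do not depend on $m$. Every $x\in V$ satisfies them, so $\varepsilon\le1$. We have proved the following.

**Theorem 1 (Upper bound).** *There is an NP-maximum $f$ on instances, with $f\le2\mu_n(F)$ on those of shape $F$, such that the query is entailed if and only if $f$ is even. If the KB is simple and the query is an inclusion with $\ge$ or $>$, then $f\le2\mu_n(F)-1$.*

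By binary search, entailment is decidable in polynomial time with $\lceil\log(2\mu_n(F)+1)\rceil$ NP queries.

## 4 A matching lower bound for every shape

A *shallow network* is a simple KB with $\mathcal T=\mathcal A=\emptyset$ whose concept names are divided into inputs, hidden names and outputs. Its distinguished concepts are the hidden names and the outputs. The weighted inclusions of a hidden name have an input or $\top$ on the right, and those of an output have a hidden name or $\top$ on the right. It thus describes a perceptron with one hidden layer and biases. Each assignment to the inputs extends to exactly one coherent valuation, and these valuations form a canonical model.

**Theorem 2 (Lower bound).** *Let $f$ be an NP-maximum. Given a string $z$, a number $n\ge1$, a surjective $\varphi$ and a shape $F$, the following can be constructed in polynomial time, where $G$ is a concept of shape $F$ and $D$ is a concept name.*

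1. *If $f(z)\le2\mu_n(F)-1$: a shallow network that entails $G\sqsubseteq D\ge1$ if and only if $f(z)$ is even.*
2. *If $f(z)\le2\mu_n(F)$: a shallow network with one added assertion that entails $G\sqsubseteq D\le0$ if and only if $f(z)$ is even.*

*If $F$ is plain, $G$ uses only $\sqcap$, $\sqcup$ and $\mathbf T$. If $F$ is a single node, $G$ is $\mathbf T(A)$ for a concept name $A$.*

The proof has two ingredients. We first build $G$ together with $\mu=\mu_n(F)$ valuations, each of which removes all the earlier ones from $G$ when it enters the model. We then let a network select which of these valuations are present. The valuation with all degrees $0$ is denoted by $\mathbf 0$.

Add to $F$ a vertex $*$, joined to all roots by plain edges. For each vertex $u$ take concept names $A_u$ and $B_u$, and define

$$
C_u=B_u\sqcup\bigsqcup_{c\text{ child of }u}\big(A_c\sqcap\sigma_c(\mathbf T(C_c))\big),\qquad G=C_*.\tag{3}
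$$

Here $\sigma_c(C)=C$ if the edge entering $c$ is plain, and $\sigma_c(C)=\neg(C\to\bot)$ if it is marked. The latter concept has value $1$ where $C$ is positive and $0$ elsewhere. The shape of $G$ is $F$.

Give $*$ one label, with $h=0$, so that there are $\mu$ labels in all. For every label put $u_0=*$ and $a_0=1$. Order the vertices in postorder, so that each comes after its descendants. Order the labels first by their vertex, and then lexicographically by $(a_h,\dots,a_1)$. For $\lambda=(u_h;a_1,\dots,a_h)$, let $x_\lambda$ assign

$$
B_v=1\ \ (v\text{ before }u_h),\qquad B_{u_h}=\frac{a_h}{n},\qquad A_{u_i}=\frac{a_{i-1}}{n}\ \ (1\le i\le h),
$$

and $0$ to all other names of $G$.

**Lemma 5.** *Consider an interpretation whose valuations, restricted to the names of $G$, are exactly $\mathbf 0$ and the $x_\kappa$ with $\kappa\le\lambda$. Then $G$ is positive at $x_\lambda$, and is $0$ at $\mathbf 0$ and at every $x_\kappa$ with $\kappa<\lambda$.*

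*Proof.* Let $\lambda=(u_h;a_1,\dots,a_h)$. At $\mathbf 0$, every $C_u$ is $0$.

Let $\kappa$ be a label at a vertex $v$ before $u_h$. Then $v\neq *$, so $C_v=B_v<1$ at $x_\kappa$. At $x_\lambda$ we have $C_v=1$. Hence $\mathbf T(C_v)=0$ at $x_\kappa$. Also, at $x_\kappa$, we have $B_u=0$ for all $u$ after $v$, and $A_c>0$ only if $c$ is $v$ or an ancestor of $v$. By induction along the postorder, (3) gives $C_u=0$ at $x_\kappa$ for all $u$ after $v$. This includes $u_0,\dots,u_h$.

The remaining labels have the form $\kappa=(u_h;b_1,\dots,b_h)\le\lambda$, with $b_0=1$. We claim that, for $i=h,\dots,0$,

$$
C_{u_i}(x_\kappa)=\begin{cases}b_i/n&\text{if } b_j=a_j\text{ for all } j>i,\\0&\text{otherwise.}\end{cases}\tag{4}
$$

For $i=h$, the value is that of $B_{u_h}$, as required. Assume (4) for some $i\ge1$. In its first case, $\kappa\le\lambda$ forces $b_i\le a_i$. So the maximum of $C_{u_i}$ over the whole interpretation is $a_i/n$, attained at $x_\lambda$. Consequently $\mathbf T(C_{u_i})$ has value $b_i/n$ at $x_\kappa$ if $b_j=a_j$ for all $j\ge i$, and value $0$ otherwise.

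At $x_\kappa$ we have $B_{u_{i-1}}=0$, and $u_i$ is the only child $c$ of $u_{i-1}$ with $A_c>0$. Thus $C_{u_{i-1}}$ is the minimum of $b_{i-1}/n$ and $\sigma_{u_i}(\mathbf T(C_{u_i}))$. When the second value is positive, it is $1$ for a marked edge, and $b_i/n\ge b_{i-1}/n$ for a plain edge. This proves (4) for $i-1$. The case $i=0$ gives the lemma. ∎

List the valuations $x_\lambda$ in order as $x_1,\dots,x_\mu$. Although $\mu$ may be exponential, $x_k$ is computable in polynomial time from $F$, $n$ and $k$ in binary. One finds the vertex of the $k$-th label and then $a_h,\dots,a_1$ in turn, each time subtracting the counts $W$ of the blocks of labels that are skipped.

If $F$ is a single node, we use instead $G=\mathbf T(A)$ and $x_k(A)=k/n$ for $k=1,\dots,n$. The conclusion of Lemma 5 is immediate for this choice.

We now turn to the network. Let $\Sigma$ be a set of concept names. A *valuation circuit* is a Boolean circuit of fan-in at most two with output gates $g_{A,a}$, for $A\in\Sigma$ and $0\le a\le n$. On every input exactly one $g_{A,a}$ must be true for each $A$, and the circuit is said to output the valuation $A\mapsto a/n$.

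**Lemma 6.** *Given a surjective $\varphi$ and a valuation circuit $\Gamma$ whose range contains $\mathbf 0$, one can build in polynomial time a shallow network with outputs $\Sigma$ whose coherent valuations, restricted to $\Sigma$, are exactly the range of $\Gamma$.*

*Proof.* Choose rationals $r_0<\dots<r_n$ with $\varphi(r_a)=a/n$, and let $M=n(r_n-r_0)$. We specify the network by affine expressions. After collecting terms, $\mathit{weight}_C=w_0+\sum_iw_iY_i$ stands for the inclusions $(\mathbf T(C)\sqsubseteq\top,w_0)$ and $(\mathbf T(C)\sqsubseteq Y_i,w_i)$.

Take an input name $Z_g$ for every gate $g$ of $\Gamma$, including its input gates. Let $R_g$ be the set of Boolean assignments to $g$ and its immediate predecessors that respect the operation of $g$. For an input gate, $R_g$ contains both assignments to $g$. For each $\rho\in R_g$, take a hidden name $H_{g,\rho}$ with

$$
\mathit{weight}_{H_{g,\rho}}=r_n-M\Big(\sum_{\rho(g')=0}Z_{g'}+\sum_{\rho(g')=1}(1-Z_{g'})\Big).
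$$

The term in parentheses is $0$ if the inputs agree exactly with $\rho$, and at least $1/n$ otherwise. So $H_{g,\rho}=1$ in the first case. In the second case the weight is at most $r_0$, so $H_{g,\rho}=0$. In particular, at most one $H_{g,\rho}$ is $1$ for each $g$.

Use the abbreviations

$$
\mathit{err}=\sum_g\Big(1-\sum_{\rho\in R_g}H_{g,\rho}\Big),\qquad
\mathit{on}(g)=\sum_{\rho\in R_g,\ \rho(g)=1}H_{g,\rho}.
$$

Then $\mathit{on}(g)\in\{0,1\}$, and $\mathit{err}$ is a non-negative integer. We have $\mathit{err}=0$ exactly when the $Z_g$ are Boolean and describe a computation of $\Gamma$, and in that case $\mathit{on}(g)=Z_g$. For $A\in\Sigma$, put

$$
\mathit{weight}_A=r_0+\sum_{a=1}^n(r_a-r_0)\,\mathit{on}(g_{A,a})-M\cdot\mathit{err}.
$$

If $\mathit{err}=0$, the network outputs the valuation computed by $\Gamma$. If $\mathit{err}\ge1$, all these weights are at most $r_0$, and the network outputs $\mathbf 0$. ∎

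*Proof of Theorem 2.* Let $D$ be a new name. For $k=1,\dots,\mu$, let $y_{2k-2}$ and $y_{2k-1}$ extend $x_k$ by $D=1$ and $D=0$, respectively. Consider an interpretation whose valuations, restricted to $D$ and the names of $G$, are $\mathbf 0,y_0,\dots,y_j$. By Lemma 5,

$$
G\sqsubseteq D\text{ has degree } 1\text{ if } j\text{ is even, and degree } 0\text{ if } j\text{ is odd.}\tag{5}
$$

Indeed, for even $j$ the concept $G$ is positive only at $y_j$, where $D=1$. For odd $j$ it is positive at $y_j$, where $D=0$.

For part 1, build a valuation circuit that reads a number $j$, with enough bits to write $2\mu+1$, and a candidate NP certificate for $f(z)\ge j$. It outputs $y_j$ if $j\le2\mu-1$ and the certificate is valid, and $\mathbf 0$ otherwise. This is a polynomial-time computation, so the circuit can be built in polynomial time. Its range is $\{\mathbf 0,y_0,\dots,y_{f(z)}\}$. The canonical models of the network from Lemma 6 have exactly these output valuations, and (5) gives the claim.

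For part 2, let the circuit output $y_{j-1}$ on a valid certificate with $1\le j\le2\mu$, and $\mathbf 0$ otherwise. Add the assertion $D(o)\ge1$ to the network. If $f(z)=0$, there is no $\varphi$-coherent model, and the query is entailed. Otherwise, an element with output $y_0$ can interpret $o$, so the assertion does not change $V$. Canonical models then exist and have output valuations $\mathbf 0,y_0,\dots,y_{f(z)-1}$. By (5), $G\sqsubseteq D\le0$ is entailed exactly when $f(z)-1$ is odd. ∎

**Proposition 1.** *In Theorem 2, $\to$ can be eliminated from $G$ at the price of replacing $F$ by a shape of at most twice the depth.*

*Proof.* Every canonical model in the construction has an element with output valuation $\mathbf 0$, where each $C=\mathbf T(C_c)$ is $0$. The maximum of $\neg C$ is therefore $1$. So $\neg\mathbf T(\neg C)$ is $1$ where $C$ is positive and $0$ elsewhere, and it can replace $\neg(C\to\bot)$ in (3). ∎

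## 5 Comparing different fragments of $\varphi$-coherent entailment

We begin with a fixed truth space and a fixed shape. Theorems 1 and 2, together with the description of $\mathrm{coBH}_k$ in Section 2, give the exact level.

**Theorem 3 (Exact complexity for fixed $n$ and shape).** *Fix $n\ge1$, a surjective $\varphi$ and a shape $F$, and let $\mu=\mu_n(F)$.*

1. *Entailment for instances of shape $F$ is $\mathrm{coBH}_{2\mu}$-complete.*
2. *For simple KBs and inclusion queries with $\ge$ or $>$, it is $\mathrm{coBH}_{2\mu-1}$-complete, already for shallow networks.*

*If $F$ is plain, both statements also hold without $\to$. In particular, the basic problem is $\mathrm{coBH}_{2n}$-complete, and entailment of $\mathbf T(A)\sqsubseteq D\ge1$ from a shallow network, for concept names $A$ and $D$, is $\mathrm{coBH}_{2n-1}$-complete.*

These levels determine the number of oracle calls. A language decidable with $k-1$ parallel NP queries lies in $\mathrm{BH}_k$ (Köbler et al. 1987), and $\mathrm{BH}_k=\mathrm{coBH}_k$ implies that the polynomial hierarchy collapses (Kadin 1988). Barring a collapse, a $\mathrm{coBH}_k$-complete problem therefore needs exactly $k$ parallel queries, and it is not $\mathrm{P}^{\mathrm{NP}[\log]}$-hard. Since $s$ adaptive queries can be replaced by $2^s-1$ parallel ones, it needs exactly $\lceil\log(k+1)\rceil$ adaptive queries.

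For example, Alviano et al. (2023) experiment with $\ge$-queries over $\mathcal C_4$ and $\mathcal C_9$. Over these truth spaces, the basic problem for such queries is complete for $\mathrm{coBH}_7$ and $\mathrm{coBH}_{17}$, and it takes three and five adaptive NP queries, respectively.

We next let the shape vary.

**Theorem 4 (Complexity of nesting).** *For every fixed integer $k\ge1$, entailment is complete for the classes below. Membership holds for arbitrary KBs and queries. Hardness holds for shallow networks and queries $G\sqsubseteq D\ge1$ without $\to$.*

| Shapes allowed | $n\ge2$ fixed | $n$ in the input |
|---|---|---|
| depth at most $k$ | $\mathrm{P}^{\mathrm{NP}[\log]}$ | $\mathrm{P}^{\mathrm{NP}[\log]}$ |
| plain, depth at most $\log^kN$ | $\mathrm{P}^{\mathrm{NP}[\log]}$ | $\mathrm{P}^{\mathrm{NP}[\log^{k+1}]}$ |
| depth at most $\log^kN$ | $\mathrm{P}^{\mathrm{NP}[\log^{k}]}$ | $\mathrm{P}^{\mathrm{NP}[\log^{k+1}]}$ |
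| plain | $\mathrm{P}^{\mathrm{NP}[\log]}$ | $\mathrm{P}^{\mathrm{NP}}$ |
| all | $\mathrm{P}^{\mathrm{NP}}$ | $\mathrm{P}^{\mathrm{NP}}$ |

*Proof.* A shape of depth $d$ with at most $N$ nodes has $\mu_n(F)\le1+Nn^d$. If it is plain and $n\ge2$, then (1) also gives $\mu_n(F)\le1+N(d+1)^{n-2}$. Since $n,d\le N$, all membership claims follow from Theorem 1 by binary search.

For hardness we use Krentel's (1988) encoding of oracle answers. Let $L$ be decided in polynomial time with $s$ NP queries on inputs $z$ of length $\ell\ge2$. We may assume that the machine makes exactly $s\ge1$ queries and respects its time bound whatever answers it receives. Let $f(z)$ be the largest number with binary expansion $b_1\cdots b_s\,r$ such that, in the run with answers $b_1,\dots,b_s$, every query answered $1$ is a yes-instance, and $r=0$ exactly if the run accepts.

This is an NP-maximum, and $f(z)\le2^{s+1}-1$. The correct answers qualify, and any other qualifying sequence first differs from them by a $0$ in place of a $1$. Hence $z\in L$ if and only if $f(z)$ is even.

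By part 1 of Theorem 2, applied with $\varphi(w)=\min(1,\max(0,\lceil w\rceil/n))$, it remains to choose $n$ and an allowed shape, both of polynomial size, with $\mu_n(F)\ge2^s$. Below, $c\ge1$ is an integer constant.

- For $s\le c\log\ell$, take $2^s$ isolated nodes and any fixed $n\ge2$. This shape is plain and has depth $1$, so it covers all the $\mathrm{P}^{\mathrm{NP}[\log]}$ entries.
- For polynomial $s$ and fixed $n\ge2$, take a path of $s$ nodes with all edges marked. It has $\mu_n=n^s$. Proposition 1 removes $\to$ and leaves depth at most $2s$.
- For $s\le c\log^k\ell$ and fixed $n\ge2$, use the same construction. Pad the network with inputs of weight $0$ until $N\ge\ell^{2c}$, so that $2s\le\log^kN$.
- With $n$ in the input, take a plain path of $d$ nodes, which has $\mu_n=\binom{n+d-1}{d}\ge(n/d)^d$. For polynomial $s$, choose $d=s$ and $n=2s$. For $s\le c\log^{k+1}\ell$, choose $d=\lfloor\log^k\ell\rfloor$ and $n=d\,\ell^{2c}$. Then $\log\mu_n\ge2cd\log\ell\ge s$, and $d\le\log^kN$ because $N\ge n\ge\ell$.

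These choices cover all entries. ∎

Taking instead a single node and $n=2^s$, with $s=O(\log\ell)$, shows that the $\mathrm{P}^{\mathrm{NP}[\log]}$-hardness of the basic problem already holds for acyclic KBs with one hidden layer.

## 6 Related Work

The closest result is the $\mathrm{P}^{\mathrm{NP}[\log]}$-completeness theorem of Alviano et al. (2023, 2024), whose semantics we use. It follows from the single-node case of Theorems 1 and 2, and in that case our score amounts to their two steps of maximizing a degree and then looking for a counterexample. Alviano et al. (2022) use the same many-valued typicality operator for gradual argumentation. They allow implication and several occurrences of $\mathbf T$, but exclude nesting.

Nesting has been studied for other nonmonotonic constructs, including counterfactuals (Eiter and Gottlob 1996) and circumscription (Cadoli et al. 2005). Propositional Typicality Logic (Booth et al. 2012) lets a typicality operator occur anywhere in a formula. Its semantics is two-valued and uses one ranking, whereas here each concept induces its own ranking through its degrees.

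Weighting dependent NP queries so that the correct answers maximize a score is an idea of Gottlob (1995), and Lemma 4 is an argument of this kind. Gharibian and Rudolph (2021) develop the method further. They show in particular that query graphs of depth $d$ and size $N$ can be evaluated with $O(d\log N)$ NP queries, which parallels the upper bounds in the last column of Theorem 4. What is specific to typicality is the dependency order of Lemma 2, the count $\mu_n(F)$, and the construction attaining this count for every shape.

Locating a problem in the Boolean hierarchy by counting changes of its answer is the mind-change technique (Beigel 1991). Hemaspaandra et al. (1998) use it to obtain exact bounds for trees of queries. The network of Lemma 6 checks a circuit gate by gate, as in the usual reduction from circuits to clauses. Ordinary verification of ReLU networks is known to be coNP-hard with one hidden layer (see Froese et al. 2024).

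## 7 Conclusions

The cost of $\varphi$-coherent entailment in finitely-valued, role-free weighted KBs is governed by the number $\mu_n(F)$. For the basic problem over a fixed truth space, it sharpens the $\mathrm{P}^{\mathrm{NP}[\log]}$ bound to the exact level $\mathrm{coBH}_{2n}$. For nested typicality, it identifies larger fragments in which logarithmically many NP queries still suffice, and fragments complete for larger classes.

For shapes with marked edges, the exact level in Theorem 3 relies on Gödel implication. Without it, Theorem 4 is unchanged, but the exact level of an individual marked shape is not determined here. Roles and infinite truth spaces are also outside the scope of these results.
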